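# Bounded Multipliers and the Number of Invexity Kernels in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Oliveira and Rojas-Medar stated that bounded Kuhn-Tucker multipliers make the active constraints of a continuous-time program invex with one time-independent kernel. We show that this fails, and we count the kernels needed when one may switch among them in time. Suppose that there are $m\ge2$ constraints, bounded on bounded sets, whose gradients along the solution have norm at most $1$ and total variation at most $W$. Suppose also that the multipliers of all normalized objectives are bounded by $K$. Then $O_m(1+K^{m-1}\log(1+W/K^{m-2}))$ kernels suffice in every dimension. For $K\ge1200m^3$ we construct smooth problems, in a suitable dimension and with a unique multiplier, that need this many up to a factor depending only on $m$. The exception is the range $1<W/K^{m-2}<\log^4K$, where we lose a further factor of at most $\log\log K$.

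*Key words:* Continuous-time nonlinear programming, invexity kernel, bounded multipliers, lower bounds.

## 1 Introduction

This paper concerns the continuous-time program

$$\left.\begin{aligned}&\text{Minimize }\ \phi(x)=\int_0^Tf(x(t),t)\,dt,\\&\text{subject to }\ g_i(x(t),t)\le0\ \text{ a.e. in }[0,T],\quad i=1,\dots,m,\\&\qquad\qquad\ \ x\in X,\end{aligned}\right\}\tag{CNP}$$

where $X$ is a nonempty open convex subset of $L_\infty^n[0,T]$.

Such problems go back to Bellman [1]; see [11] for recent work on their constraint qualifications. In finite dimensions, Gauvin [3] identified boundedness of the multipliers with the Mangasarian-Fromovitz condition, and Hanson [6] derived invexity of the active constraints from bounded multipliers. Ha and Luu [5] derived invexity from several constraint qualifications for Lipschitz programs. In the continuous-time notion of invexity of Rojas-Medar, Brandão and Silva [14], the kernel $\eta(x(t),y(t))$ depends on the two states but not on the time. With this notion, de Oliveira and Rojas-Medar [12, Theorem 3.1] stated the analogue of Hanson's result: at an optimal solution where multipliers exist and are bounded, the active constraints have a common kernel.

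Their proof obtains the kernel as a dual variable. However, this variable is a function of $t$, and it need not be a function of $(x(t),y(t))$. In this work we measure how much of the statement survives. We allow $[0,T]$ to be split into measurable sets, with one kernel on each, and ask how many sets are needed.

Under the hypotheses of [12] alone, no finite number is enough (Example 3.6). We therefore fix a multiplier bound $K$, valid for all normalized objectives, and a bound $W$ for the variation of the constraint gradients. The precise assumptions are (H1)–(H3) below. For $m\ge2$, put

$$w=\frac{W}{K^{m-2}},\qquad \Phi=1+K^{m-1}\log(1+w).\tag{1}$$

We prove that $O_m(\Phi)$ kernels suffice, whatever the dimension $n$ (Theorem 3.1). Our main result is a matching lower bound for $K\ge1200m^3$ when $w\le1$ or $w\ge\log^4K$. For the remaining $w$ it matches within a factor $O_m(\log\log K)$ (Theorem 3.4). Thus, when the gradients move at unit speed, the worst case over all dimensions first grows like $KT$ and eventually like $K^{m-1}\log T$. The examples have linearly independent constraint gradients, a convex feasible set and a strongly convex objective.

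Geometrically, we count the directions needed to meet every cone in a moving family. The closest earlier work we know concerns point sets that meet all large slices or lenses of a sphere [15, 13, 9], and the related bounds for one-bit measurements [8]. There the whole family in a given dimension must be met. Our difficulty is to find a hard family along a short curve. We build one from a branching Gaussian walk, using a martingale argument of the kind that Shmerkin and Suomala [16] applied to sets that are not tube null. We combine it with Gluskin's [4] use of Šidák's inequality. The last step of the upper bound is the random form of the covering argument of Stein [18] and Lovász [10].

Section 2 contains the definitions and two quoted tools. Section 3 contains the two bounds and the example.

## 2 Preliminaries

Vectors are columns and a prime denotes transposition. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Throughout, $m\ge2$ and $k=m-1$. The letters $c,C$ denote positive constants that depend only on $m$ and may change from line to line.

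Let $V\subset\mathbb R^n$ be an open set containing the values of all $x\in X$. As in [12], $f$ and $g_i$ are defined on $V\times[0,T]$, are continuously differentiable in the first argument, and are measurable and essentially bounded along each $x\in X$. For a feasible $y$, put

$$a_i(t)=\nabla g_i(y(t),t),\qquad I(t)=\{i:g_i(y(t),t)=0\}.$$

A *multiplier* at $y$ is a function $\lambda\in L^m_\infty[0,T]$ such that, almost everywhere, $\lambda(t)\ge0$, $\lambda_i(t)=0$ for $i\notin I(t)$, and $\nabla f(y(t),t)+\sum_i\lambda_i(t)a_i(t)=0$.

The *kernel number* $N(y)$ is the least $N$ for which there are a measurable partition $E_1,\dots,E_N$ of $[0,T]$ and maps $\eta_1,\dots,\eta_N:V\times V\to\mathbb R^n$ with the following property. For every $x\in X$ and every $j$, the function $t\mapsto\eta_j(x(t),y(t))$ belongs to $L^n_\infty[0,T]$, and

$$g_i(x(t),t)-g_i(y(t),t)\ge a_i'(t)\,\eta_j(x(t),y(t)),\quad i\in I(t),\ \text{ a.e. in }E_j.\tag{2}$$

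If there is no such $N$, we put $N(y)=\infty$. In all our examples every constraint is active at every time, so the conclusion of [12, Theorem 3.1] says exactly that $N(y)=1$.

We use the following hypotheses, where $K\ge1$ and $W\ge0$.

**(H1)** The $g_i$ are bounded on bounded subsets of $V\times[0,T]$, and $|a_i(t)|\le1$.

**(H2)** For almost every $t$ and all numbers $\lambda_i\ge0$,
$$\sum_{i\in I(t)}\lambda_i\le K\Big|\sum_{i\in I(t)}\lambda_ia_i(t)\Big|.$$

**(H3)** The gradients have total variation at most $W$, that is, $\sum_l\max_i|a_i(t_l)-a_i(t_{l-1})|\le W$ for every finite increasing sequence $(t_l)$ in $[0,T]$.

Condition (H2) bounds by $K$ the sum of the multipliers, at almost every instant, for every objective whose gradient has norm at most $1$. It is a uniform Mangasarian-Fromovitz condition.

Let $\xi$ be a standard normal variable and put $h(s)=-\log P(|\xi|\le s)$. We have $P(|\xi|\le s)\ge\frac23\min\{s,1\}$ and $P(|\xi|>s)\le e^{-s^2/2}$. Hence

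$$h(s)\le C\big(1+\log^+(1/s)\big)e^{-s^2/2},\qquad s>0.\tag{3}$$

**Proposition 2.1** *Let $\zeta$ be a standard Gaussian vector in $\mathbb R^q$. For finitely many unit vectors $z_j$ and numbers $r_j>0$,*
$$P\big(|\zeta'z_j|\le r_j\text{ for all }j\big)\ge\exp\Big(-\sum_jh(r_j)\Big).$$

PROOF. This is Šidák's inequality [17]. ∎

**Proposition 2.2** *Let $\mu$ be a Borel probability measure on a closed set $Z\subset\mathbb R^D$, let $\nu\ge1$ and let $0<\varepsilon<1$. There is a subset of $Z$ with at most $C_0(D\nu/\varepsilon)^2$ points that meets every set of $\mu$-measure at least $\varepsilon$ defined by at most $\nu$ strict polynomial inequalities of degree at most two. Here $C_0$ is an absolute constant.*

PROOF. These polynomials form a vector space of dimension at most $3D^2$, so their positivity sets have VC-dimension at most $3D^2$. By [2, Lemma 3.2.3], intersections of at most $\nu$ such sets have VC-dimension $d\le6D^2\nu\log_2(3\nu)$. The $\varepsilon$-net theorem [7, 2] gives a set of $O((d/\varepsilon)\log(2/\varepsilon))$ points meeting all those of measure at least $\varepsilon$. ∎

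## 3 Main Results

We begin with the upper bound.

**Theorem 3.1** *If (H1)–(H3) hold at a feasible point $y$, then $N(y)\le C\Phi$, where $\Phi$ is given by (1) and $C$ depends only on $m$.*

PROOF. Discard the null set where (H2) fails; it can be added to any part of the final partition. Let $v(t)$ be the total variation of the gradients on $[0,t]$, and put
$$\beta=\frac1{4(2m+3)K}.$$
Classify the times by the pair $(\lfloor v(t)/\beta\rfloor,I(t))$. This gives $L\le C(1+KW)$ nonempty measurable classes. Say that $d\in\mathbb R^n$ *serves* a class $E$ if

$$a_i'(t)d\le-\frac1{4K}\qquad\text{for all }t\in E,\ i\in I(t).\tag{4}$$

We claim that a standard Gaussian vector $\zeta\in\mathbb R^n$ serves any given class with probability at least $\alpha=cK^{1-m}$, where $c\le1$.

Fix $t_0\in E$. We may assume $I(t_0)\ne\emptyset$. Let $F$ be the span of the $a_i(t_0)$, $i\in I(t_0)$. By (H2), their convex hull is at distance at least $1/K$ from the origin. Normalizing its nearest point gives a unit vector $b\in F$ with $a_i'(t_0)b\ge1/K$ for $i\in I(t_0)$.

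Write $\zeta=\zeta_0+\zeta_1$, with independent components in $F$ and $F^\perp$. Since $\dim F\le m$, with probability at least $cK^{1-m}$ we have
$$\zeta_0=-sb+u,\qquad 1\le s\le2,\quad u\perp b,\quad |u|\le\frac1{2K}.$$
In that case $|\zeta_0|\le3$ and $a_i'(t_0)\zeta\le-1/(2K)$ for $i\in I(t_0)$.

Next put
$$Y=\sum_{i=1}^m\ \sup_{t\in E}\big|(a_i(t)-a_i(t_0))'\zeta_1\big|.$$
Along a finite increasing sequence in $E$ that contains $t_0$, the increments of $a_i$ have total length at most $\beta$. So the absolute increments of $a_i'\zeta_1$ have expected sum at most $\beta$. Passing to a countable dense subset of $a_i(E)$ by monotone convergence gives $\mathbb EY\le m\beta$. Thus $Y\le2m\beta$ with probability at least $1/2$, independently of $\zeta_0$. When both events occur,
$$a_i'(t)\zeta\le-\frac1{2K}+3\beta+2m\beta=-\frac1{4K}$$
for $t\in E$ and $i\in I(t)$. This proves the claim.

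Draw $\nu$ independent Gaussian vectors, and add one vector for each class that none of them serves. For some outcome this uses at most $\nu+Le^{-\alpha\nu}$ vectors. Take $\nu=0$ if $\alpha L\le1$, and $\nu=\lceil\alpha^{-1}\log(\alpha L)\rceil$ otherwise. Then all classes are served by vectors $d_1,\dots,d_N$ with
$$N\le C\alpha^{-1}\log(1+\alpha L)\le C\Phi.$$

Assign each class to a vector that serves it, and let $E_j$ be the union of the classes assigned to $d_j$. Define
$$\omega(r)=\sup\{|g_i(u,t)|:u\in V,\ |u|\le r,\ t\in[0,T],\ 1\le i\le m\},$$
with $\sup\emptyset=0$. This function is finite and nondecreasing. The kernels $\eta_j(u,\tilde u)=4K\omega(|u|)d_j$ are therefore measurable and essentially bounded along every $x\in X$. By (4), for $t\in E_j$ and $i\in I(t)$,
$$a_i'(t)\eta_j(x(t),y(t))\le-\omega(|x(t)|)\le g_i(x(t),t)-g_i(y(t),t).$$
This is (2). ∎

The lower bound needs two lemmas. The first gives a short sequence of matrices such that the images of each unit vector do not concentrate at a prescribed scale.

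**Lemma 3.2** *Let $q\ge2$ and $J\ge1$ be integers, and put $\sigma=2^{-J}$. There are $k\times q$ matrices $B_1,\dots,B_L$ with $\|B_l\|\le3\sqrt{kq}$ such that*

$$\frac1L\sum_{l=1}^L\exp\Big(-\frac{|p+B_lz|^2}{2\sigma^2}\Big)\le9\sigma^k\tag{5}$$

*for all $p\in\mathbb R^k$ and all unit vectors $z\in\mathbb R^q$, and*

$$L\sigma+\sum_{l<L}\|B_{l+1}-B_l\|\le Cq^3J^3\sigma^{1-k}.\tag{6}$$

PROOF. Take $A$ rooted trees of depth $J$ in which every inner vertex has $2^k$ children. The integer $A$ is chosen below. Give each root the zero matrix. Give a vertex of depth $d$ the matrix of its parent plus $\sqrt3\,2^{-d}G$, where $G$ is a fresh $k\times q$ matrix of independent standard normal entries. There are $A\sigma^{-k}$ leaves.

Fix $p$ and a unit vector $z$, and put
$$S_d=\sum_{B\text{ at depth }d}\exp\big(-4^d|p+Bz|^2/2\big).$$
For a standard Gaussian vector $\gamma\in\mathbb R^k$, any $u\in\mathbb R^k$ and any $s>0$,
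$$\mathbb E\exp\Big(-\frac{|u+\sqrt3s\gamma|^2}{2s^2}\Big)=2^{-k}\exp\Big(-\frac{|u|^2}{8s^2}\Big).$$
Hence, conditionally on the matrices of smaller depth, $S_d$ is a sum of independent variables in $[0,1]$ and has mean $S_{d-1}$. It follows that
$$\mathbb Ee^{rS_d}\le\mathbb Ee^{(e^r-1)S_{d-1}},\qquad r>0.$$
Take $r=1/(J+d)$, for which $e^r-1\le1/(J+d-1)$. Iterating and using $S_0\le A$, we get $\mathbb Ee^{S_J/(2J)}\le e^{A/J}$. Therefore

$$P(S_J>4A)\le e^{-A/J}.\tag{7}$$

Put $R=3\sqrt{kq}$. The set $\{(p,z):|p|\le R+k,\ |z|=1\}$ contains a net of mesh $\sigma^{k+1}/(1+R)$ with at most $\exp(Cq^2J)$ points. By (7), we can choose $A\le Cq^2J^2$ so that, with probability at least $3/4$, the bound $S_J\le4A$ holds at every point of this net.

The entries of a leaf matrix $B$ are centered with variance less than $1$, so $P(\|B\|>R)\le1/9$. By Markov's inequality, with probability at least $7/9$, at least half of the leaves satisfy $\|B\|\le R$.

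Define the length of an edge as the norm of its increment. The expected total length of all edges is at most
$$A\sum_{d=1}^J2^{kd}\sqrt3\,2^{-d}\sqrt{kq}\le AJR\sigma^{1-k}.$$
With probability at least $3/4$, the total length is at most four times this bound.

Fix an outcome in which all three events occur. List the leaf matrices of norm at most $R$ in depth-first order as $B_1,\dots,B_L$. Then $A\sigma^{-k}/2\le L\le A\sigma^{-k}$. A depth-first tour crosses each edge twice, and all roots carry the same matrix. So (6) follows from the triangle inequality.

At a point of the net, the left side of (5) is at most $4A/L\le8\sigma^k$. Each exponential in (5) is $(1+R)/\sigma$-Lipschitz in $(p,z)$, which gives (5) whenever $|p|\le R+k$. If $|p|>R+k$, each exponential is at most $\exp(-k^2/(2\sigma^2))\le\sigma^k$. ∎

The second lemma gives a fixed list of perturbations, one of which avoids any family of points of total weight at most a constant times $q$. The length of the list does not depend on the number of points.

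**Lemma 3.3** *There is $c_1\in(0,1]$, depending only on $m$, with the following property. For every integer $q\ge2$ there is a set $\mathcal P$ of at most $e^{Cq}$ pairs $(G,\theta)$, where $G$ is a $k\times q$ matrix with $\|G\|\le2\sqrt{kq}$ and $\theta\in\mathbb R^q$ is a unit vector, such that the following holds. If a finite family $(p_j,z_j)\in\mathbb R^k\times\mathbb R^q$ satisfies*

$$|z_j|=1,\qquad\sum_je^{-|p_j|^2/8}\le c_1q,\tag{8}$$

*then some $(G,\theta)\in\mathcal P$ satisfies*

$$|p_j+Gz_j|>\frac{\sqrt q}{10}\,|\theta'z_j|\qquad\text{for all }j.\tag{9}$$

PROOF. Let $G$ and $\zeta\in\mathbb R^q$ have independent standard normal entries, and put $\theta=\zeta/|\zeta|$. Fix a family satisfying (8). By (3) and the inequality $|u|^2+|u-p_j|^2\ge|p_j|^2/2$,
$$\begin{aligned}\mathbb E\,h(|p_j+Gz_j|)&\le C\int_{\mathbb R^k}\Big(1+\log^+\frac1{|u|}\Big)e^{-|u|^2/2-|u-p_j|^2/2}\,du\\&\le Ce^{-|p_j|^2/8}\int_{\mathbb R^k}\Big(1+\log^+\frac1{|u|}\Big)e^{-|u|^2/4}\,du.\end{aligned}$$
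The last integral is finite. For small enough $c_1$, these expectations therefore have sum at most $q/4$. By Markov's inequality, with probability at least $1/2$ we have both
$$\sum_jh(|p_j+Gz_j|)\le q\qquad\text{and}\qquad\|G\|\le2\sqrt{kq}.$$

Fix such a $G$. All the numbers $|p_j+Gz_j|$ are positive, since $h(0)=\infty$. By Proposition 2.1,
$$P\big(|\zeta'z_j|\le|p_j+Gz_j|\text{ for all }j\big)\ge e^{-q}.$$
The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$, so
$$P\big(|\zeta|\le\sqrt q/10\big)\le(\sqrt e/10)^q\le\tfrac12e^{-q}.$$
If the first event occurs and the second does not, then (9) holds. Let $\mu$ be the law of $(G,\theta)$ conditioned on $\|G\|\le2\sqrt{kq}$. We have shown that (9) defines a set of $\mu$-measure at least $e^{-q}/4$.

If $|p_j|>3\sqrt{kq}$, the $j$-th inequality in (9) holds on the whole support of $\mu$. By (8), there are at most $qe^{9kq/8}\le e^{3kq}$ other indices. After squaring, each of their inequalities is quadratic in $(G,\theta)$. Now apply Proposition 2.2 with $D=(k+1)q$, $\nu=e^{3kq}$ and $\varepsilon=e^{-q}/4$. ∎

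We can now prove the lower bound.

**Theorem 3.4** *Let $m\ge2$, $K\ge1200m^3$, $W\ge0$ and $T>0$. There is a problem (CNP) with $C^\infty$ data, $X=L_\infty^n[0,T]$ and $n\le m+C\log(1+w)$ that has the following properties.*

*(a) The point $y=0$ is the only optimal solution, and it has exactly one multiplier. At $y$, for every $t$, all constraints are active and their gradients are linearly independent.*

*(b) Hypotheses (H1)–(H3) hold at $y$, and the $a_i$ are $2W/T$-Lipschitz.*

*(c) If $w\le1$ or $w\ge\log^4K$, then $N(y)\ge c\Phi$. For the remaining $w$, we have $N(y)\ge c\Phi/\log\log K$.*

PROOF. *Step 1: a family of cones.* Let $J\ge1$ be the largest integer with $600k^32^J\le K$. Put $\sigma=2^{-J}$ and $\tau=\sigma/(20k)$. Then $1/K\le\sigma\le C/K$ and $J\le2\log K$.

Let $s_1,\dots,s_m\in\mathbb R^k$ be unit vectors forming a regular simplex centered at the origin. Its inradius is $1/k$, so $\max_is_i'u\ge|u|/k$ for every $u\in\mathbb R^k$.

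Let $q\ge1$ and $n=k+q$, and write vectors of $\mathbb R^n$ as $(p,z)\in\mathbb R^k\times\mathbb R^q$. A *position* is a pair $(M,\theta)$, where $M$ is a $k\times q$ matrix with $\|M\|\le4\sqrt k$ and $\theta\in\mathbb R^q$ is a unit vector. To each position we attach the vectors
$$a_i=\frac1{6k}\big(s_i,\ M's_i-\tau\theta\big),\qquad i=1,\dots,m,$$
and the open cone $Q(M,\theta)=\{d:a_i'd<0\text{ for all }i\}$. By the property of the simplex,

$$(p,z)\in Q(M,\theta)\quad\Longrightarrow\quad|p+Mz|<k\tau\,\theta'z.\tag{10}$$

We have $|a_i|\le1$. The $a_i$ are linearly independent, because $\sum\lambda_ia_i=0$ forces $\sum\lambda_is_i=0$ and $\sum\lambda_i=0$. The vector $d=(-M\theta,\theta)$ satisfies $|d|\le5k$ and $a_i'd=-\tau/(6k)$. Hence, for $\lambda\ge0$,

$$\sum_i\lambda_i\le\frac{30k^2}\tau\Big|\sum_i\lambda_ia_i\Big|\le K\Big|\sum_i\lambda_ia_i\Big|.\tag{11}$$

*Step 2: from a list of positions to a problem.* Take a finite list of positions. Join consecutive positions $(M,\theta)$ and $(\tilde M,\tilde\theta)$ by a segment in the first variable and a shortest spherical arc in the second. When $q=1$ we shall keep $\theta=1$. Along this piece the variation of the $a_i$ is at most
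$$\|M-\tilde M\|+\tau\arccos(\theta'\tilde\theta),$$
which we call its cost. Suppose that the total cost is at most $W$.

Divide $[0,T]$ among the pieces in proportion to their costs. Run through each piece using a smooth increasing parametrization of $[0,1]$ that is flat at both ends and has slope at most $2$. If the total cost is zero, use a constant path. We obtain $C^\infty$ functions $a_i(t)$ that are $2W/T$-Lipschitz and have total variation at most $W$. On $V=\mathbb R^n$, define
$$f(u,t)=\frac12|u|^2-\frac1m\sum_{i=1}^ma_i'(t)u,\qquad g_i(u,t)=1-e^{-a_i'(t)u}.$$

Feasibility means that $a_i'(t)x(t)\le0$ for all $i$, and then $f(x(t),t)\ge|x(t)|^2/2$. So $y=0$ is the only optimal solution. All constraints are active there, $\nabla g_i(0,t)=a_i(t)$, and the only multiplier is $\lambda_i\equiv1/m$. Together with (11), this proves (a) and (b).

We claim that if $N$ kernels satisfy (2), then some set of at most $N$ vectors meets all cones of the list. Choose $u\in\mathbb R^n$ orthogonal to none of the vectors $a_i$ attached to the listed positions, and apply (2) to $x\equiv u$. The closed sets
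$$\{t:a_i'(t)\eta_j(u,0)\le g_i(u,t)\text{ for all }i\},\qquad j=1,\dots,N,$$
cover almost all of $[0,T]$, and hence all of it. Since $1-e^{-s}<s$ for $s\ne0$, at each listed position there is a $j$ with $a_i'(\eta_j(u,0)-u)<0$ for all $i$. Thus the vectors $\eta_j(u,0)-u$ prove the claim.

It remains to find lists of cost at most $W$ whose cones cannot all be met by few vectors.

*Step 3: disjoint cones.* Take $q=1$ and $\theta=1$, and let $M$ range over the grid $2k\tau\mathbb Z^k\cap[0,1]^k$. By (10), a vector $(p,z)\in Q(M,1)$ has $z>0$ and $|p/z+M|<k\tau$. So these cones are pairwise disjoint.

The grid has at least $(2k\tau)^{-k}$ points, and it can be ordered so that consecutive points are at distance $2k\tau$. Keep the longest initial part of cost at most $W$. Step 2 gives

$$N(y)\ge\min\Big\{1+\Big\lfloor\frac W{2k\tau}\Big\rfloor,\ (2k\tau)^{-k}\Big\}\ge c\big(1+K^{m-1}\min\{w,1\}\big).\tag{12}$$

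This proves (c) for $w\le1$. It also proves (c) for $1<w<\log^4K$, since there $\log(1+w)\le C\log\log K$.

*Step 4: the logarithmic factor.* Let $q\ge2$. Take $B_1,\dots,B_L$ from Lemma 3.2 and $\mathcal P$ from Lemma 3.3. List the positions

$$(M,\theta),\qquad M=\frac1{\sqrt q}\Big(B_l+\frac\sigma2G\Big),\qquad1\le l\le L,\quad(G,\theta)\in\mathcal P,\tag{13}$$

in order of increasing $l$. They satisfy $\|M\|\le4\sqrt k$. Each piece costs at most $C\sigma$, plus $\|B_{l+1}-B_l\|$ if $l$ changes. By (6), the total cost is at most

$$e^{C_1q}K^{m-2}\log^3K,\tag{14}$$

where $C_1>0$ depends only on $m$.

Consider any $N\le c_1q\sigma^{-k}/9$ vectors $(p_j,z_j)$. We show that they all miss one cone of the list. By (10), those with $z_j=0$ lie in no cone, so we discard them. We scale the others to have $|z_j|=1$. Apply (5) to $(\sqrt q\,p_j,z_j)$ and sum over $j$. There is then an index $l$ for which the vectors
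$$\tilde p_j=\frac2\sigma\big(\sqrt q\,p_j+B_lz_j\big)$$
satisfy
$$\sum_je^{-|\tilde p_j|^2/8}\le9N\sigma^k\le c_1q.$$
Lemma 3.3 gives $(G,\theta)\in\mathcal P$ satisfying (9) for the family $(\tilde p_j,z_j)$. Multiplying by $\sigma/(2\sqrt q)$, we obtain, with $M$ as in (13),
$$|p_j+Mz_j|>\frac\sigma{20}|\theta'z_j|=k\tau|\theta'z_j|\qquad\text{for all }j.$$
By (10), none of the vectors lies in $Q(M,\theta)$. So, whenever (14) is at most $W$, Step 2 gives a problem with

$$N(y)>\frac{c_1}9\,q\,\sigma^{-k}\ge c\,qK^{m-1}.\tag{15}$$

Finally, let $w\ge\log^4K$ and put $q=\lfloor(\log w)/(4C_1)\rfloor$. If $q<2$, then $w<e^{8C_1}$, and (12) already gives $N(y)\ge c\Phi$. If $q\ge2$, then (14) is at most $w^{1/4}K^{m-2}w^{3/4}=W$, and (15) gives $N(y)\ge c\Phi$. The dimension is $m$ in Step 3 and $k+q$ in Step 4, so $n\le m+C\log(1+w)$. ∎

For long horizons the two theorems take a simple form.

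**Corollary 3.5** *Let $m\ge2$, $K\ge1200m^3$ and $T\ge K^m$. Consider, in all dimensions, the problems with an optimal solution $y$ at which (H1) and (H2) hold and the $a_i$ are $1$-Lipschitz. The largest value of $N(y)$ lies between $cK^{m-1}\log T$ and $CK^{m-1}\log T$.*

PROOF. Apply Theorem 3.1 with $W=T$ and Theorem 3.4 with $W=T/2$. In the latter case $w\ge T^{2/m}/2\ge K^2/2\ge\log^4K$, and $\log(1+w)\ge(\log T)/m$. ∎

The next example shows that (H2) cannot be replaced by boundedness of the multipliers of the given objective, which is the hypothesis used in [12].

**Example 3.6** Take $n=m=2$, $T=1$, $X=L^2_\infty[0,1]$ and
$$f(u,t)=|u|^2,\qquad g_1(u,t)=u_2-(t+t^2)u_1-t^2u_1^2,\qquad g_2(u,t)=tu_1-u_2.$$
The only optimal solution is $y=0$. The two gradients there are linearly independent for $t>0$, so the only multiplier is $\lambda=0$. After the constraints are divided by $3$, (H1) holds and (H3) holds with $W=1$.

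Given a kernel $\eta$, take $x\equiv u=(1,0)'$ and put $d=\eta(u,0)-u$. At a time $t>0$, the inequalities (2) read
$$d_2-(t+t^2)d_1\le-t^2,\qquad td_1-d_2\le0.$$
Their sum gives $d_1\ge1$, and then $t\le d_2/d_1<2t$. So the positive times at which one kernel works lie in an interval $(r/2,r]$ with $r>0$. Finitely many such intervals miss a neighborhood of $0$. Hence $N(y)=\infty$.

In the problems of Theorem 3.4, the whole obstruction comes from the independence of the kernel from time. Indeed, if $A(t)$ is the matrix with rows $a_i'(t)$, then the smooth time-dependent kernel $A'(t)(A(t)A'(t))^{-1}g(u,t)$ gives equality in (2). We have not determined the exact order of the largest kernel number in the range $1<w<\log^4K$.
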